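# Exact Rate Exponents for Harmless Causal Data Augmentation with Smooth Positive Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal data augmentation turns a sample and a causal graph into one weighted data set that is meant to serve any hypothesis class. We determine how much such a data set can help large classes if it may not hurt small ones. Call an augmentation *harmless* if minimizing the weighted loss has excess risk at most $n^{-1/2+o(1)}$ uniformly over classes of two bounded losses, as ordinary empirical risk minimization does. We assume nonnegative weights, a known acyclic directed mixed graph, and factorizing densities on $[0,1]^D$ that are bounded away from zero and $\beta$-Hölder with $1<\beta\le2$. For every graph, we find the exact exponent of the best worst-case excess risk that a harmless augmentation can have on Lipschitz loss classes. It is given by a partition formula. For a Markov chain of order four the exponent is $1/D$, the same as without the graph, although a dimension-free exponent is attainable once harmlessness is dropped.

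## 1 Introduction

A causal graph tells the learner that the data distribution factorizes into low-dimensional pieces. Teshima and Sugiyama [1] turned this knowledge into a preprocessing step: coordinates of different observations are recombined into new weighted points, and a predictor is trained on the result. The method is *model-agnostic*, because the weighted data set is built without looking at the hypothesis class.

For Lipschitz losses, the complexity terms in their excess risk bound are $O(n^{-1/3})$, whereas the same technique gives $O(n^{-1/(D+2)})$ for empirical risk minimization (ERM). Their bound also contains a kernel bias, which is charged to every class, even one with two hypotheses. They do not claim optimality. We ask whether any construction can remove this bias and keep the gain.

**Illustrative example: a chain of order four.** Let each of $D\ge8$ variables depend on the preceding four, with a smooth positive joint density. ERM has excess risk $O(n^{-1/2})$ on two-element classes and $O(n^{-1/D})$ on Lipschitz classes. Training on a product of conditional histograms gives $O((\log n/n)^{1/7})$ on all bounded classes. A learner who sees the class can take the better guarantee. We show that no single weighted data set can do so. If it keeps the rate $n^{-1/2}$ on two-element classes, its worst-case excess risk on Lipschitz classes is at least $n^{-1/D-o(1)}$.

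**Our contributions.** We work with nonnegative weights and positive $\beta$-Hölder densities, $1<\beta\le2$. (i) We prove a lower bound for all harmless augmentations, by showing that on large families of variables they are forced to recombine observations. (ii) We construct a harmless augmentation whose exponent matches this bound on every graph. It also retains, up to a constant factor and an $O(n^{-1/2})$ term, the distribution-free Rademacher guarantee of ERM for every bounded class. (iii) We extend both bounds to weaker forms of harmlessness. On chains of high order, even a very weak form forfeits the entire gain in the exponent.

## 2 Problem Setup

**Basic notation.** We write $[N]=\{1,\dots,N\}$, $z^A$ for a subvector, and $Pg=\int g\,dP$. Distances are measured in the maximum norm. The Wasserstein distance $W(P,P')$ is the supremum of $|Pg-P'g|$ over 1-Lipschitz $g$. Constants $c,C>0$ may change from line to line, and never depend on $n$, $P$ or the loss class.

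**Problem setup and goal.** We observe an i.i.d. sample $Z_1,\dots,Z_n$ from a distribution $P$ in a model $\mathcal P$ on $[0,1]^D$. An *augmentation* is a measurable, possibly randomized rule that maps the sample to a probability measure $\hat P$ on $[0,1]^D$. It may depend on $n$ and $\mathcal P$.

As in [1], a hypothesis enters only through its loss, which is a general function of the data point. A *class* is a finite set $\mathcal L$, of any size, of measurable functions $[0,1]^D\to[0,1]$. The learner selects $\hat\ell\in\arg\min_{\ell\in\mathcal L}\hat P\ell$, breaking ties in any way. Define

$$\mathcal E_n(\mathcal L)=\sup_{P\in\mathcal P}\mathbb E\Big[P\hat\ell-\min_{\ell\in\mathcal L}P\ell\Big],$$

$$\mathrm{Pair}_n=\sup_{|\mathcal L|=2}\mathcal E_n(\mathcal L),\qquad \mathrm{Lip}_n=\sup_{\mathcal L\text{ of 1-Lipschitz losses}}\mathcal E_n(\mathcal L).$$

The augmentation is *harmless* if $\mathrm{Pair}_n\le n^{-1/2+o(1)}$. Our goal is the best exponent of $\mathrm{Lip}_n$ among harmless augmentations.

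**Assumption.** Fix an acyclic directed mixed graph (ADMG) on $[D]$, labeled in topological order, with Markov pillows $\mathrm{mp}(j)\subset[j-1]$. In a directed acyclic graph these are the parent sets. Fix $1<\beta\le2$ and $L>1$. The model $\mathcal P$ consists of the densities that factorize as

$$p(z)=\prod_{j=1}^D p\big(z^j\mid z^{\mathrm{mp}(j)}\big),\tag{1}$$

satisfy $1/L\le p\le L$, and have first partial derivatives that are bounded by $L$ and $(\beta-1)$-Hölder with constant $L$.

The *family* of $j$ is $F_j=\{j\}\cup\mathrm{mp}(j)$. Put $F_J=\bigcup_{j\in J}F_j$ and $d=\max_j|F_j|$.

**Details on the assumption.** Equation (1) is the topological ADMG factorization assumed in [1]. That analysis requires $\beta>1$ and strictly positive kernels of order $\lfloor\beta\rfloor$. Such kernels have nonzero second moments, which forces $\beta<2$. Our range therefore includes every smoothness level treated there.

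After its weights are normalized, the method of [1] is an augmentation in our sense. This holds for any kernels, bandwidths, pruning threshold and mixing coefficient chosen without reference to the class.

## 3 Proposed Method

The construction takes a target exponent $a\in(0,1/2]$ for small classes. Put $s=\beta/a$, and let $K$ be the largest power of two not exceeding $n^{1/s}$.

**Derivation of the proposed method.** A bias of $n^{-a}$ calls for resolution $1/K$. At this resolution, the sample visits at most a fraction of about $K^{s-|B|}$ of the cells of a set $B$ of variables. Copying $B$ from one observation thus costs $|B|-s$ dimensions of freedom, and overlapping families can be cheaper to copy together than separately. This suggests defining, for nonempty $J\subset[D]$,

$$\gamma_s(J)=\min_{\text{partitions }\{J_1,\dots,J_r\}\text{ of }J}\ \sum_{i=1}^r\big(|F_{J_i}|-s\big).\tag{2}$$

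We recombine along a cheapest partition and then correct the bias multiplicatively, which keeps the weights nonnegative with high probability.

**Proposed method.**

*Step 1 (blocks).* Among the partitions attaining $\gamma_s([D])$, take one with the fewest parts, say $\{J_1,\dots,J_r\}$. Put $B_i=F_{J_i}$.

*Step 2 (pilot).* From half of the sample, estimate the marginal densities on each $F_j$ and $\mathrm{mp}(j)$ by histograms with $\lceil(n/\log n)^{1/(d+2)}\rceil$ bins per axis, clipped to $[1/L,L]$. Let $\tilde p$ be the product of their ratios, as in (1).

*Step 3 (rounding).* Let $\phi_1,\dots,\phi_K$ be the piecewise linear interpolation basis on $[0,1]$ with nodes $(x-\frac12)/K$, extended as constants beyond the extreme nodes. These functions sum to one, and each has integral $1/K$. For $x\in[K]^D$, let $\phi_x$ be their tensor product, and put

$$b_x=K^D\int z\,\phi_x(z)\,dz,\qquad\rho(x)=\tilde p(b_x).$$

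Round each remaining $Z_l$ to $X_l=x$ with probability $\phi_x(Z_l)$. Write $\pi(x)=K^D\Pr(X_l=x)$ and $q=\pi/\rho$.

*Step 4 (a formula for $q$).* For functions on $[K]^D$, let $E_i$ be the operator that averages over the coordinates outside $B_i$. Put $\mu_i=E_iq$ and

$$S_i=\prod_{k<i}(\mathrm{Id}-E_k),\qquad T_iw=E_i\Big[w\prod_{k\ne i}\mu_k\Big].$$

Starting from $w_0=1$, define

$$w_{t+1}=w_t\prod_{i=1}^r\big(1-S_i(T_iw_t-1)\big),\qquad \nu_t=w_t\prod_{i=1}^r\mu_i.\tag{3}$$

*Step 5 (substitution).* Unfold the formula for $\nu_d$ into a tree, expanding every occurrence of a $w_t$ separately. Call each occurrence of a $\mu_i$ a *leaf*. The number of leaves does not depend on $n$. Give each leaf its own batch of $N\asymp n$ rounded observations, and replace it by the unbiased *copy*

$$\hat\mu_i(x)=\frac{K^{|B_i|}}N\sum_{l\in\text{batch}}\frac{\mathbb 1[X_l^{B_i}=x^{B_i}]}{\rho(X_l)}.$$

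Call the result $\hat\nu$. If $\hat\nu$ is nonnegative and not identically zero, let $\tilde P$ have density proportional to $\sum_x\rho(x)\hat\nu(x)\phi_x$. Otherwise let $\tilde P$ be uniform. The output $\hat P$ consists of $n^D$ equally weighted independent draws from $\tilde P$.

## 4 Theoretical Justification

**Definition 1 (Partition exponent).** Let

$$\theta_s=\max_{\emptyset\ne J\subset[D]}\frac{\gamma_s(J)}{|F_J|},\qquad
\kappa_s=\begin{cases}\dfrac{1-\theta_s}{s}&\text{if }d>s,\\[2mm] \dfrac12-\dfrac{(d-2)_+}{2s}&\text{if }d\le s.\end{cases}$$

**Definition 2 (Rademacher complexity).** With independent uniform signs $\sigma_l$, let

$$\mathrm{Rad}_n(\mathcal L)=\sup_{z_1,\dots,z_n}\mathbb E\max_{\ell\in\mathcal L}\Big|\frac1n\sum_{l=1}^n\sigma_l\ell(z_l)\Big|.$$

The following results hold under the assumption of Section 2, with $a\in(0,1/2]$ and $s=\beta/a$.

**Theorem 1 (Lower bound).** *Suppose that an augmentation satisfies $\mathrm{Pair}_n\le n^{-a+o(1)}$.*

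*(i) If $J\ne\emptyset$ and $|F_j|>2(1-a)s$ for all $j\in J$, then*

$$\mathrm{Lip}_n\ge n^{-\frac1s\left(1-\gamma_s(J)/|F_J|\right)-o(1)}.$$

*(ii) If $a=1/2$, then $\mathrm{Lip}_n\ge n^{-\kappa_{2\beta}-o(1)}$.*

**Theorem 2 (Upper bound).** *For large $n$, the augmentation of Section 3 satisfies*

$$\mathcal E_n(\mathcal L)\le C\big(\mathrm{Rad}_n(\mathcal L)+n^{-a}\big)\quad\text{for every class }\mathcal L,$$

$$\mathrm{Lip}_n\le(\log n)^C\big(n^{-\kappa_s}+n^{-a}\big).$$

The proofs are in Appendices A and B. Two-element classes have $\mathrm{Rad}_n\le2n^{-1/2}$, and $\kappa_s\le1/2$. Taking $a=1/2$ therefore gives the main conclusion.

**Corollary 3 (Exact exponent).** *For every ADMG, the best exponent of $\mathrm{Lip}_n$ among harmless augmentations is $\kappa_{2\beta}$.*

**Implications.** Suppose $d>2\beta$. The one-part partition gives $\gamma_s(J)\le|F_J|-s$, with equality when $J$ is a singleton. Hence

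$$\frac1D\le\kappa_{2\beta}\le\frac1d.$$

The left end is the exponent of ERM. It is attained exactly when some set of families covers all variables and has the one-part partition as a minimizer in (2). For such graphs, no harmless augmentation improves the exponent at all.

For every admissible $\beta$, we also have $\kappa_{2\beta}\le1/4$ as soon as some Markov pillow has three elements. The $n^{-1/3}$ complexity term of [1] then cannot become the excess risk of a harmless method.

**Scope of the analysis.** The results concern worst-case classes and fixed $D$. The hard classes depend on $n$, and we make no claim for a particular loss such as the squared error. The lower bound uses the nonnegativity of the weights. The construction has large constants and serves to show tightness. For $a<1/2$, the two theorems match whenever $\theta_s$ is attained by a set $J$ allowed in Theorem 1(i). We do not settle the remaining cases with $a<1/2$.

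## 5 Worked Examples

If $d>s$, then $\theta_s>0$, and it is attained by a set $J$ all of whose families have more than $s$ elements. Indeed, $\gamma_s(J)\le\gamma_s(J\setminus\{j\})+|F_j|-s$, so deleting a smaller family cannot decrease a positive ratio.

As a benchmark, consider the normalized pilot $\tilde p$. By (8) below, it has excess risk $O((\log n/n)^{1/(d+2)})$ on every class.

### 5.1 Markov Chains

Let each variable have the preceding $m$ as parents, with $D>m$, and take $J=\{m+1,\dots,D\}$. Consecutive families share $m$ variables. The $r$ parts of any partition of $J$ can therefore be ordered so that each part after the first shares at least $m$ variables with the earlier ones. Hence

$$\sum_i(|F_{J_i}|-s)\ge D-s+(r-1)(m-s),$$

with equality for the one-part partition and for the partition into singletons. Any nonempty $J'\subset J$ has $\gamma_s(J')\le|J'|(m+1-s)$ and $|F_{J'}|\ge|J'|+m$. It follows that

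$$\kappa_s=\frac1D\quad(s\le m),\qquad\kappa_s=1-\frac ms+\frac{m(m+1-s)}{sD}\quad(m<s<m+1).$$

Since $2\beta\le4$, this proves the claim in Section 1. Chains of order three show a threshold: the harmless exponent is $1/D$ for $\beta\le3/2$, and it stays bounded away from zero as $D\to\infty$ for $\beta>3/2$.

For $m\ge5$, much less than harmlessness suffices to lose the gain. If $4/(m+5)<a\le1/2$, then $s<m$ and $2(1-a)s<m+1$. Theorem 1(i) gives

$$\mathrm{Pair}_n\le n^{-a+o(1)}\quad\Longrightarrow\quad\mathrm{Lip}_n\ge n^{-1/D-o(1)}.$$

The pilot has exponent $1/(m+3)$ on all classes. Asking for four times that exponent on two-element classes restores the full curse of dimensionality.

### 5.2 Small Overlaps

Arrange $m^2$ root variables in a square, with $m\ge8$. Add one child for each row and one for each column, so that $D=m^2+2m$. Any two families share at most one variable.

Let $J$ be the set of children. For a partition of $J$ into $r\ge2$ parts, $\sum_i|F_{J_i}|-D$ counts the edges of the complete bipartite graph $K_{m,m}$ that join different parts. This graph is $m$-edge-connected, so the count is at least $rm/2\ge2\beta r$. The one-part partition is therefore optimal, and $\kappa_{2\beta}=1/D$. Cycles of small overlaps can thus be as costly as large overlaps.

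## 6 Related Work and Discussion

**Causal data augmentation.** Poinsot and Leite [2] examined the practical use of the method of [1]. Gajewski, Xiao and Mazaheri [3] analyzed a residual-based augmentation and its parametric variance reduction. Theorem 1 instead constrains all augmentations at once.

**Estimation under graphical structure.** Bartl and Eckstein [4] obtained Wasserstein rates governed by family sizes, for Lipschitz kernels on directed acyclic graphs whose parent sets are complete. Their setting covers the chains of Section 5.1. Vandermeulen, Tai and Aragam [5] obtained density estimation rates for undirected models. These works optimize one loss at a time. By Theorem 1, no estimator with a dimension-free Wasserstein exponent is harmless on all chains of order four.

**The plug-in property.** The closest conceptual predecessor is the work of Bickel and Ritov [6]. They showed that a rate-optimal nonparametric estimator cannot also estimate the expectations of all bounded functions efficiently. The tension between the two requirements is their observation. We determine its exact cost under a graph, where nonnegativity forces the constraints from different families to hold at the same points.

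**Borrowed techniques.** Formula (2) is a Dilworth truncation [7]. Lemma 2 uses the standard random-sign prior and second-moment bound of nonparametric testing [8]. The covering and multiscale arguments for $W$ go back to Dudley [9]. Recursion (3) is a polynomial relative of iterative proportional fitting [10], and estimating polynomial corrections without bias follows the idea of higher-order estimators [11]. Lemma 5 is an extension count in the style of Spencer [12] and Kim and Vu [13].

## 7 Conclusion

For smooth positive densities and nonnegative weights, we determined on every ADMG the best Lipschitz-class exponent of an augmentation that keeps the parametric rate on two-element classes. On some graphs of bounded in-degree this exponent equals that of ERM. Improving it there requires accepting a slower rate on small classes or leaving the framework, for example by letting the weights depend on the class. Signed weights and the full trade-off for $a<1/2$ remain open.

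## Appendix A: Proof of the Lower Bound

### A.1 Preliminaries

Let $P_0$ be the uniform distribution and $\mathbb E_0$ the expectation under it. In this appendix, fix $s'>s$ and put $K=\lceil n^{1/s'}\rceil$. Proximity is measured on the torus, and $n$ is large. Define

$$\varepsilon=\max\Big\{n^{-a},\ \sup_{P\in\mathcal P}\sup_{|g|\le1}\mathbb E|\hat Pg-Pg|\Big\},\qquad\delta=\varepsilon\log n.$$

By Lemma 1, $\varepsilon=n^{-a+o(1)}$. Hence $\delta K^\beta\to0$.

Fix a family $F=F_j$. Take a smooth $\psi$ with compact support in $(0,1)^F$ that is odd under $z^j\mapsto1-z^j$ and has $|\psi|\le1$ and $v=\int\psi^2>0$. Divide the torus of the coordinates in $F$ into $K^{|F|}$ cubes, translated by a uniform random shift $\xi$. Let $\psi_Q$ be $\psi$ rescaled to the cube $Q$. With independent uniform signs $\omega_Q$, put

$$g=\sum_Q\omega_Q\psi_Q,\qquad p=1+\delta g.$$

This density satisfies (1), with $j$-th factor $1+\delta g$ and all other factors equal to one. It lies in $\mathcal P$ because $\delta K^\beta\to0$. Also $Pg=\delta v$.

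Let $\mathbb E_*$ be the expectation when the sample is drawn from this random density. Given $\xi$ and the sample, $\omega_Q$ has mean

$$\tau_Q=\tanh\Big(\sum_l\operatorname{artanh}\big(\delta\psi_Q(Z_l)\big)\Big).$$

The measure $\hat P$ is conditionally independent of $(\xi,\omega)$ given the sample. By the definition of $\varepsilon$,

$$\mathbb E_*\sum_Q\tau_Q\hat P\psi_Q=\mathbb E_*\hat Pg\ge\delta v-\varepsilon=\delta\,(v-o(1)).\tag{4}$$

### A.2 Proof of Theorem 1

**Proof overview.** For a large family, (4) can hold only if almost all of the mass of $\hat P$ is near an observation in that family's coordinates. This applies to all large families at once. Few points meet all these constraints, and a measure concentrated near few points is far from uniform.

*Proof of (i).* Take $s'>s$ with $|F_j|>2(1-a)s'$ for all $j\in J$, and put $U=F_J$. Define

$$\mathcal N_j=\{z:\ z^{F_j}\text{ is within }1/K\text{ of }Z_l^{F_j}\text{ for some }l\}.$$

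By Lemma 2, $\mathbb E_0\hat P(\bigcap_{j\in J}\mathcal N_j)\to1$.

For $z$ in this intersection, choose a witnessing observation for each $j\in J$, and group the indices $j$ that have the same witness. This gives a partition $\{J_1,\dots,J_r\}$ of $J$ and $r$ distinct observations. For each $u\in U$, the observations of the parts with $u\in F_{J_i}$ agree within $2/K$ in coordinate $u$.

Under $P_0$ all coordinates are independent. For a fixed partition, the expected number of such $r$-tuples is therefore at most

$$n^r(4/K)^{\sum_i|F_{J_i}|-|U|}\le CK^{|U|-\gamma_{s'}(J)}.$$

Each tuple confines $z^U$ to a ball of radius $1/K$. Sum over the partitions and apply Markov's inequality. With probability at least $1/2$, there is a union $\mathcal S$ of at most $M=CK^{|U|-\gamma_{s'}(J)}$ such balls with $\hat P(z^U\in\mathcal S)\ge1/2$.

Define $R$ by $M(4R)^{|U|}=1/4$, so that $R\asymp K^{-1+\gamma_{s'}(J)/|U|}$. All families in $J$ have more than $s'$ elements. Thus $\gamma_{s'}(J)>0$, and $R\ge1/K$.

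The function $\varphi(z)=(R-\operatorname{dist}(z^U,\mathcal S))_+$ is 1-Lipschitz, and

$$\hat P\varphi\ge R/2,\qquad P_0\varphi\le RM(4R)^{|U|}=R/4.$$

Hence $W(\hat P,P_0)\ge R/4$ with probability at least $1/2$, and Lemma 1 gives $\mathrm{Lip}_n\ge cR$. Since $\gamma_{s'}(J)$ is continuous in $s'$, letting $s'\downarrow s$ proves (i).

*Proof of (ii).* Here $s=2\beta$. If $d>s$, apply (i) to a maximizer of $\theta_s$ whose families all have more than $s$ elements. Such a maximizer exists by the first paragraph of Section 5.

If $d\le2$, use the class $\{z^1,1-z^1\}$ and the two densities $1\pm cn^{-1/2}(2z^1-1)$. For small $c$, their $n$-fold products are at total variation distance at most $1/2$. They have different optimal losses, with risk gap of order $n^{-1/2}$. Hence $\mathrm{Lip}_n\ge cn^{-1/2}$.

It remains to treat $3\le d\le s$. Use Section A.1 with $|F|=d$, and put $\bar n=nK^{-d}$. Then $\bar n\ge n^c$ and $\delta^2\bar n\log n\to0$.

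Given $(\xi,\omega)$, the summands defining $\tau_Q$ are i.i.d. and bounded by $2\delta$. Their variance is $O(\delta^2K^{-d})$, and so is their mean, because $\psi$ is odd. By Fact 1, with probability at least $1-1/n$,

$$\max_Q|\tau_Q|\le C\delta\sqrt{\bar n\log n}.$$

Since $|\tau_Q|\le1$ and $\sum_Q|\hat P\psi_Q|\le1$, inequality (4) yields

$$\mathbb E_*\sum_Q|\hat P\psi_Q|\ge c\,(\bar n\log n)^{-1/2}.$$

On the other hand, $\sum_Q|P\psi_Q|\le\delta=o((\bar n\log n)^{-1/2})$. Test $\hat P-P$ against the 1-Lipschitz function $cK^{-1}\sum_Q\operatorname{sign}(\hat P\psi_Q)\psi_Q$. For some $P\in\mathcal P$, this gives

$$\mathbb E\,W(\hat P,P)\ge cK^{(d-2)/2}(n\log n)^{-1/2}.$$

Apply Lemma 1 and let $s'\downarrow s$. ∎

### A.3 Lemmas

**Lemma 1 (From excess risk to deviations).** *For $P\in\mathcal P$, $|g|\le1$ and $u>0$,*

$$\Pr(|\hat Pg-Pg|>u)\le\frac{8\,\mathrm{Pair}_n}u,\qquad\Pr\big(W(\hat P,P)>2u\big)\le\frac{4\,\mathrm{Lip}_n}u.$$

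*Consequently, $\mathbb E|\hat Pg-Pg|\le C\,\mathrm{Pair}_n\log(e/\mathrm{Pair}_n)$ and $\mathbb E\,W(\hat P,P)\le C\,\mathrm{Lip}_n\log(e/\mathrm{Lip}_n)$.*

*Proof.* For the first bound we may assume $u\le2$. Consider the two classes $\{\frac12+\frac{g-Pg}4,\ \frac12\pm\frac u4\}$. Each has risk gap $u/4$. On the event $\pm(\hat Pg-Pg)>u$, the worse loss is the unique minimizer under $\hat P$. Each of these events therefore has probability at most $4\,\mathrm{Pair}_n/u$.

For the second bound we may assume $u\le1$. Let $\Phi$ be a finite $u$-net, in the supremum norm, within the set of 1-Lipschitz functions $\varphi$ with $P\varphi=0$. Use the class $\{\frac12\}\cup\{\frac12+\frac{\varphi+u}4:\varphi\in\Phi\}$. If $W(\hat P,P)>2u$, some $\varphi\in\Phi$ has $\hat P\varphi<-u$. The loss $\frac12$ is then not selected, and the excess risk is $u/4$.

The bounds in expectation follow by integrating over $u$. ∎

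**Lemma 2 (Forced recombination).** *If $|F_j|>2(1-a)s'$, then $\mathbb E_0\hat P(\mathcal N_j)\to1$.*

*Proof.* Write $F=F_j$ and $\mathcal N=\mathcal N_j$. All distances refer to the coordinates in $F$. The hypothesis gives

$$nK^{-|F|}\le n^{-c},\qquad\delta\,nK^{-|F|/2}\le n^{-c}.\tag{5}$$

Call an observation *crowded* if another lies within $2/K$ of it. Let $\mathcal N'$ be the set of points within $1/K$ of a crowded observation.

*Step 1: crowded observations receive little mass.* Apply the definition of $\varepsilon$ to functions that take a value $\pm1$ on each cube of the unshifted grid. Averaging over the signs, Fact 2 gives

$$\mathbb E_0\Big(\sum_Q\big(\hat P(Q)-K^{-|F|}\big)^2\Big)^{1/2}\le C\varepsilon.$$

The expected number of these cubes that meet $\mathcal N'$ is $O(n^2K^{-|F|})$. By the Markov and Cauchy–Schwarz inequalities, under $P_0$,

$$\hat P(\mathcal N')=O_{\Pr}\big(n^2K^{-2|F|}+\varepsilon nK^{-|F|/2}\big).$$

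This tends to zero by (5). Since $\hat P(\mathcal N')\le1$, we get $\mathbb E_0\hat P(\mathcal N')\to0$.

*Step 2: the posterior mean vanishes away from the observations.* Return to the shifted grid and let $\Gamma=\delta^{-1}\sum_Q\tau_Q\psi_Q$. An empty cube has $\tau_Q=0$, so $\Gamma=0$ outside $\mathcal N$.

A point $z\in\mathcal N\setminus\mathcal N'$ has exactly one observation $Z_{l(z)}$ within distance $1/K$. Its cube contains no other observation, so

$$\Gamma(z)=\sum_Q\psi_Q(z)\psi_Q(Z_{l(z)})\in[-1,1].\tag{6}$$

In general, $|\Gamma|$ is at most twice the largest number of observations in a cube. This number exceeds a constant $M_0$ with probability at most $K^{|F|}(2nK^{-|F|})^{M_0}$, which by (5) is below $n^{-2}$ for large $M_0$. Hence (4) gives

$$v-o(1)\le\mathbb E_*\int_{\mathcal N\setminus\mathcal N'}\Gamma\,d\hat P+2M_0\,\mathbb E_*\hat P(\mathcal N').\tag{7}$$

*Step 3: change of measure.* Given $\xi$, the likelihood ratio of the sample with respect to $P_0^n$ has second moment

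$$\mathbb E_{\omega,\omega'}\Big(1+\delta^2vK^{-|F|}\sum_Q\omega_Q\omega'_Q\Big)^n\le\exp\big(n^2\delta^4K^{-|F|}/2\big)\to1.$$

The two laws are thus at vanishing total variation distance. Both random variables in (7) are bounded by one, so we may replace $\mathbb E_*$ by $\mathbb E_0$.

Under $\mathbb E_0$, the shift $\xi$ is independent of the sample and of $\hat P$, and the sets $\mathcal N,\mathcal N'$ do not depend on it. For every $z$ we have $\mathbb E_\xi\sum_Q\psi_Q(z)^2=v$. By Cauchy–Schwarz, the average of (6) over $\xi$ is at most $v$. Therefore

$$v-o(1)\le v\,\mathbb E_0\hat P(\mathcal N)+2M_0\,\mathbb E_0\hat P(\mathcal N'),$$

and Step 1 completes the proof. ∎

## Appendix B: Proof of the Upper Bound

### B.1 Preliminaries

We use the notation of Section 3, so $K^s\asymp n$ and $K^{-\beta}\asymp n^{-a}$. The marginals of $p$ are Lipschitz and take values in $[1/L,L]$. Applying Fact 1 to each histogram bin gives, with probability at least $1-1/n$,

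$$\|p/\tilde p-1\|_\infty\le C(\log n/n)^{1/(d+2)}.\tag{8}$$

We condition on a pilot satisfying (8), at a cost of $1/n$ in excess risk. In particular $c\le\rho\le C$. Put $\eta=(\log n/n)^{1/(d+2)}+K^{-\beta}$.

Write $\langle f,g\rangle=K^{-D}\sum_xf(x)g(x)$. The $E_i$ are commuting orthogonal projections for this inner product. For a loss $\ell$, put $\bar\ell(x)=K^D\int\ell\phi_x$.

For $I\subset[r]$, let $B_I=\bigcup_{i\in I}B_i$ and $e(I)=\sum_{i\in I}(|B_i|-s)$. Any nonempty subcollection of an optimal partition is itself optimal. Moreover, merging parts strictly increases the cost, because our partition has the fewest parts. Thus, for nonempty $I$,

$$e(I)=\gamma_s\Big(\bigcup_{i\in I}J_i\Big),\qquad e(I)<|B_I\setminus B_k|\quad\text{for every }k\notin I.\tag{9}$$

For a power of two $H\le K$, let $\mathcal Q_H$ be the partition of $[K]^D$ into $H^D$ equal cubes, and put

$$\Psi(H)=\max_{\emptyset\ne I\subset[r]}(H/K)^{|B_I|}K^{e(I)}.$$

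A *version* of $\mu_i$ is the constant $1$, the function $\mu_i$, or one of its copies from Step 5. Every version is a nonnegative function of $x^{B_i}$. Let $\Omega$ be the event that, for all $i$, all choices of versions $g_k$ of the $\mu_k$, all $H$ and all $Q\in\mathcal Q_H$,

$$\Big\|E_i\prod_{k\ne i}g_k-1\Big\|_\infty\le n^{-c},\tag{10}$$

$$\Big\|E_i\Big[\mathbb 1_Q\prod_{k\ne i}g_k\Big]\Big\|_\infty\le(\log n)^C\,nH^{-D}\,\Psi(H).\tag{11}$$

For a leaf $\lambda$, define $\Omega_\lambda\supset\Omega$ in the same way, omitting the copy at $\lambda$. The event $\Omega_\lambda$ is independent of the batch of $\lambda$.

### B.2 Proof of Theorem 2

**Proof overview.** Lemmas 3 and 4 control the bias. Lemma 5 shows that $\Omega$ is likely, which gives nonnegativity. For the stochastic error we replace the leaves by their copies one at a time, in the spirit of the telescoping argument of [1]. Lemma 6 bounds the effect of each replacement.

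*Step 1: reduction.* By Lemma 5, $\Pr(\Omega)\ge1-1/n$. On $\Omega$, induction in (3) using (10) shows that every subexpression $w_t$, and every factor $1-S_i(T_iw_t-1)$, equals $1+o(1)$ uniformly. This holds whichever leaves have been replaced by copies. Hence $\hat\nu\ge0$, and (10) also shows that $\hat\nu$ is not identically zero.

Put $\Delta(f)=\langle f,\rho(\hat\nu-\nu_d)\rangle$. Lemmas 3 and 4 give

$$|\langle\bar\ell,\rho\hat\nu\rangle-P\ell|\le|\Delta(\bar\ell)|+Cn^{-a}.$$

Normalizing changes the integral of a $[0,1]$-valued function by at most $|\langle1,\rho\hat\nu\rangle-1|$. Therefore, on $\Omega$,

$$|\tilde P\ell-P\ell|\le|\Delta(\bar\ell)|+|\Delta(1)|+Cn^{-a}.\tag{12}$$

The tree is affine in each leaf. Replacing the leaves in a fixed order gives

$$\Delta(f)=\sum_\lambda\langle\Lambda_\lambda f,\ \hat\mu_\lambda-\mu_\lambda\rangle.$$

Here $\Lambda_\lambda$ is linear and depends only on the other batches, and $\Lambda_\lambda f$ is a function of the block of $\lambda$. Given the other batches, the term of $\lambda$ is the centered average of the $N$ i.i.d. variables $(\Lambda_\lambda f)(X_l)/\rho(X_l)$. We bound it on $\Omega_\lambda$.

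*Step 2: arbitrary classes.* By Lemma 6 and (10), $\|\Lambda_\lambda f\|_\infty\le C\|f\|_\infty$. For each $x$, the functional $\ell\mapsto(\Lambda_\lambda\bar\ell)(x)/\rho(x)$ is thus integration against a signed measure of total variation at most $C$. It can be written as $\mathbb E[\zeta\,\ell(Y)]$ for a random pair $(\zeta,Y)$ with $|\zeta|\le C$.

Symmetrize, draw such a pair independently for each $X_l$, and apply Jensen's inequality and contraction (Fact 2). This yields

$$\mathbb E\,\mathbb 1_\Omega\max_{\ell\in\mathcal L}|\Delta(\bar\ell)|\le C\,\mathrm{Rad}_N(\mathcal L)\le C\,\mathrm{Rad}_n(\mathcal L).\tag{13}$$

In particular, $\mathbb E\,\mathbb 1_\Omega|\Delta(1)|\le Cn^{-1/2}$.

*Step 3: Lipschitz classes.* Applying the operator bound to signed sums of indicators gives $\sum_{Q\in\mathcal Q_H}|\Lambda_\lambda\mathbb 1_Q(x)|\le C$ for every $x$. Lemma 6 and (11) bound each summand. Hence

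$$\sum_{Q\in\mathcal Q_H}\big(\Lambda_\lambda\mathbb 1_Q(x)\big)^2\le(\log n)^C\,nH^{-D}\,\Psi(H).$$

The variance formula for an average, with Cauchy–Schwarz over the $H^D$ cubes, now gives

$$\mathbb E\,\mathbb 1_\Omega\sum_{Q\in\mathcal Q_H}|\Delta(\mathbb 1_Q)|\le(\log n)^C\,\Psi(H)^{1/2}.\tag{14}$$

If $d>s$, let $H_*$ be the largest power of two not exceeding $K^{1-\theta_s}$. If $d\le s$, let $H_*=K$. We claim that

$$H^{-2}\Psi(H)\le Cn^{-2\kappa_s}\qquad(H\le H_*).\tag{15}$$

Consider the term $H^{-2}(H/K)^{|B_I|}K^{e(I)}$ of a set $I$.

- If $|B_I|=1$, then $I$ is a singleton, and the term is at most $K^{-s}$.
- If $|B_I|\ge2$ and $d>s$, then (9) gives $e(I)\le\theta_s|B_I|$. The term is at most $H^{-2}(H/K^{1-\theta_s})^{|B_I|}\le K^{-2(1-\theta_s)}$.
- If $|B_I|\ge2$ and $d\le s$, then comparison with the partition into singletons gives $e(I)\le d-s$. The term is at most $K^{d-2-s}$.

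This proves (15).

If $\ell$ is 1-Lipschitz, then $|\bar\ell(x)-\bar\ell(x')|\le3\|x-x'\|/K$. Taking successive averages over the partitions $\mathcal Q_H$, we can write

$$\bar\ell=\sum_{H\le H_*}\sum_{Q\in\mathcal Q_H}\alpha_Q\mathbb 1_Q+f_*,\qquad|\alpha_Q|\le C/H.$$

The remainder $f_*$ vanishes if $d\le s$. Otherwise $\|f_*\|_\infty\le C/H_*\le Cn^{-\kappa_s}$. On $\Omega$, the functions $\hat\nu$ and $\nu_d$ are nonnegative, so $|\Delta(f_*)|\le\|f_*\|_\infty(C+|\Delta(1)|)$. Combining (12)–(15) over the $O(\log n)$ scales gives

$$\mathbb E\,W(\tilde P,P)\le(\log n)^C\big(n^{-\kappa_s}+n^{-a}\big).$$

*Step 4: the finite data set.* Replacing $\tilde P$ by $n^D$ draws adds at most $2\,\mathrm{Rad}_{n^D}(\mathcal L)\le2\,\mathrm{Rad}_n(\mathcal L)$ to the expected uniform deviation over $\mathcal L$. The same dyadic decomposition, now on $[0,1]^D$, gives

$$\mathbb E\,W(\hat P,\tilde P)\le\frac Cn+C\sum_{H\le n}H^{-1}(H/n)^{D/2}\le Cn^{-1/2}.$$

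The excess risk is at most $2\max_{\ell\in\mathcal L}|\hat P\ell-P\ell|$, so both assertions follow. ∎

### B.3 Lemmas

**Lemma 3 (Rounding).** *Uniformly in $x$ and in losses $\ell$ with values in $[0,1]$,*

$$\pi(x)=p(b_x)+O(K^{-\beta}),\qquad\langle\bar\ell,\pi\rangle=P\ell+O(K^{-\beta}).$$

*Proof.* We have $\pi(x)=K^D\int p\,\phi_x$. Expand $p$ about $b_x$. The linear term integrates to zero, which gives the first claim.

Next, $\langle\bar\ell,\pi\rangle=\int\ell\sum_x\pi(x)\phi_x$. If $z$ is at distance at least $2/K$ from the boundary, then $\sum_xb_x\phi_x(z)=z$. Expanding about $z$ gives $\sum_x\pi(x)\phi_x(z)=p(z)+O(K^{-\beta})$. The remaining points have total volume $O(1/K)$, and there the error is $O(1/K)$. They contribute $O(K^{-2})$, which suffices because $\beta\le2$. ∎

**Lemma 4 (Convergence of the recursion).** *We have $\|\mu_i-1\|_\infty\le C\eta$ and $\|\nu_d-q\|_\infty\le Cn^{-a}$.*

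*Proof.* Let $V$ be the space of sums $\sum_iu_i(x^{B_i})$. The operator $\prod_i(\mathrm{Id}-E_i)$ annihilates $V$. Hence

$$\sum_iS_iE_i=\mathrm{Id}-\prod_i(\mathrm{Id}-E_i)$$

acts as the identity on $V$.

Put $q^\circ(x)=p(b_x)/\tilde p(b_x)$. Each family lies in a block, and the map $x\mapsto b_x$ acts coordinatewise. Thus $\log q^\circ\in V$. By (8) and Lemma 3, $q^\circ=1+O(\eta)$ and $q=q^\circ+O(K^{-\beta})$, which gives the first claim.

We show by induction that $\nu_t=q^\circ e^{u_t}$ with $u_t\in V$ and $\|u_t\|_\infty=O(\eta^{t+1}+K^{-\beta})$. For $t=0$, take $u_0=\sum_i\log\mu_i-\log q^\circ$. For the inductive step,

$$T_iw_t-1=\frac{E_i(\nu_t-q)}{\mu_i}=E_iu_t+O\big(\eta\|u_t\|_\infty+K^{-\beta}\big).$$

Each $S_i(T_iw_t-1)$ is a function of $x^{B_i}$. Therefore

$$u_{t+1}=u_t+\sum_i\log\big(1-S_i(T_iw_t-1)\big)$$

belongs to $V$, and it equals $u_t-\sum_iS_iE_iu_t+O(\eta\|u_t\|_\infty+K^{-\beta})$. The first two terms cancel, which completes the induction. Finally, $\eta^{d+1}=O(n^{-a})$ because $(d+1)/(d+2)>1/2$. ∎

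**Lemma 5 (Counting recombinations).** *With suitable constants in (10) and (11), $\Pr(\Omega)\ge1-1/n$.*

*Proof.* Fix a cube $Q\in\mathcal Q_H$ and versions $g_1,\dots,g_r$. For $A\subset[D]$ and $I\subset[r]$, let $Y(A,I)$ be the maximum, over $x\in Q$, of the average of $\prod_{i\in I}g_i$ on the slice $\{y\in Q:y^A=x^A\}$. Put

$$h(A,I)=\max_{I'\subset I}K^{e(I')}(H/K)^{|B_{I'}\setminus A|},$$

where the empty set contributes $1$. We prove by induction on $|I|$ that, with high probability,

$$Y(A,I)\le(C\log n)^{|I|}\,h(A,I).\tag{16}$$

The case $I=\emptyset$ is trivial. Take $i\in I$ and put $I^-=I\setminus\{i\}$. If $g_i$ is deterministic, then $g_i\le2$, and (16) follows from the inductive hypothesis.

Otherwise, condition on the other versions, which use different batches. The average over a slice is a sum of $N$ i.i.d. nonnegative terms. Its mean is the same average with $\mu_i$ in place of $g_i$, which is at most $2Y(A,I^-)$.

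Fixing the coordinates in $B_i$ leaves either nothing or a fraction $(H/K)^{|B_i\setminus A|}$ of the slice. Each term is therefore at most

$$b=CK^{|B_i|-s}(H/K)^{|B_i\setminus A|}\,Y(A\cup B_i,I^-).$$

By the inductive hypothesis,

$$b\le C(\log n)^{|I|-1}\max_{i\in I'\subset I}K^{e(I')}(H/K)^{|B_{I'}\setminus A|}.\tag{17}$$

By Fact 1, the sum differs from its mean by at most

$$C\Big(\sqrt{b\,Y(A,I^-)\log n}+b\log n\Big).\tag{18}$$

There are only polynomially many choices of $Q,A,I,i,x$ and versions. So (18) holds for all of them at once with probability at least $1-1/n$, and on this event (16) follows.

For (11), take $A=B_i$ and $I=[r]\setminus\{i\}$. The left side of (11) equals $H^{|B_i|-D}\,Y(A,I)$, and

$$H^{|B_i|}h(A,I)=K^s\max_{i\in I'\subset[r]}(H/K)^{|B_{I'}|}K^{e(I')}\le n\Psi(H).$$

For (10), take $H=1$, $A=B_k$ and $I=[r]\setminus\{k\}$. By (9), every nonempty $I'\subset I$ has $e(I')<|B_{I'}\setminus A|$. Hence $h(A,I)=1$, and (17) gives $b\le n^{-c}$. By (18), replacing one copy by its mean changes $E_k\prod_{i\ne k}g_i$ by at most $n^{-c}$, with a smaller $c$. Once all copies have been replaced, the product is $1+O(\eta)$ by Lemma 4. ∎

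**Lemma 6 (Influence of one leaf).** *On $\Omega_\lambda$, every $f$ satisfies*

$$\|\Lambda_\lambda f\|_\infty\le CM,\qquad M=\max\Big\|E_i\Big[|f|\prod_{k\ne i}g_k\Big]\Big\|_\infty,$$

*where the maximum is over $i$ and all versions other than the copy at $\lambda$.*

*Proof.* Let $G_i\ge1$ be the sum of all versions of $\mu_i$ other than the copy at $\lambda$. By (10),

$$E_i\prod_{k\ne i}G_k\le C,\qquad\text{and in particular}\qquad E_kG_i\le C\quad(k\ne i).\tag{19}$$

As in Step 1 of the main proof, all subexpressions $w_t$ and all factors $1-S_i(T_iw_t-1)$ that do not contain $\lambda$ are bounded. Below, $g_k$ denotes the entry at the relevant leaf.

We follow the path from the root of the tree to $\lambda$. At each subexpression on this path, the full expression paired with $f\rho$ equals $\langle\chi,\text{subexpression}\rangle$ plus a term that does not involve $\lambda$. Call the coefficient $\chi$ *controlled* if $E_i|\chi|\le CMG_i$ for all $i$.

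At the root, suppose first that $\lambda$ is the outer factor of index $k$ in $\nu_d$. Then $\Lambda_\lambda f=E_k[f\rho\,w_d\prod_{i\ne k}g_i]$, which is bounded by $CM$. Otherwise $\lambda$ lies in $w_d$, whose coefficient $f\rho\prod_ig_i$ is controlled.

Now suppose that $\lambda$ lies in a subexpression $w_{t+1}$ with a controlled coefficient. Multiplying this coefficient by the bounded factors in (3) that do not contain $\lambda$ gives a controlled coefficient $\chi$. If $\lambda$ lies in the leading factor $w_t$, we continue there.

Otherwise $\lambda$ lies in some $T_iw_t$, and the part involving $\lambda$ is

$$\Big\langle\chi',\ w_t\prod_{k\ne i}g_k\Big\rangle,\qquad\chi'=-E_iS_i\chi.$$

Expand $S_i$. One term of $\chi'$ is $-E_i\chi$, and every other term contains $E_kE_i$ for some $k\ne i$. By (19), $|\chi'|\le CMG_i$. Two cases remain.

- If $\lambda$ is the factor $g_k$, then $|\Lambda_\lambda f|\le CM\,E_k\prod_{k'\ne k}G_{k'}\le CM$.
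- If $\lambda$ lies in $w_t$, the coefficient of $w_t$ is at most $CM\prod_kG_k$ in absolute value. It is controlled by (19), and we continue there.

The path has bounded length, so the constants remain bounded. ∎

## Appendix C: Facts

The following are standard; see, for example, [14].

**Fact 1 (Bernstein's inequality).** Let independent random variables be bounded in absolute value by $b$ and have total variance at most $V$. For every $A>0$ there is a constant $C_A$ such that, for $n\ge2$, their sum is within $C_A(\sqrt{V\log n}+b\log n)$ of its mean with probability at least $1-n^{-A}$. For nonnegative variables, one may take $V$ to be $b$ times the mean of the sum.

**Fact 2 (Random signs).** Let $\sigma_l$ be independent uniform signs.

- *Khintchine's inequality:* $(\sum_lx_l^2)^{1/2}\le\sqrt3\,\mathbb E|\sum_l\sigma_lx_l|$ for real $x_l$.
- *Symmetrization:* for i.i.d. $X_l$ and a finite class of bounded functions $f$, we have $\mathbb E\max_f|\sum_l(f(X_l)-\mathbb Ef(X_l))|\le2\,\mathbb E\max_f|\sum_l\sigma_lf(X_l)|$.
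- *Contraction:* for fixed points $z_l$ and numbers $|\zeta_l|\le1$, we have $\mathbb E\max_f|\sum_l\sigma_l\zeta_lf(z_l)|\le\mathbb E\max_f|\sum_l\sigma_lf(z_l)|$. In particular, $N\,\mathrm{Rad}_N\le n\,\mathrm{Rad}_n$ for $N\le n$.
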